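# A Short Proof of the Convergence Rates of Sparse Unit-Rank Deflation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deflation estimates a sparse singular value decomposition by solving one penalized unit-rank regression per layer. Chen, Dong, Xu and Zheng (2020) obtained convergence rates for this strategy in high-dimensional regression. We give a short proof of their main theorem, on the sequential pursuit. Applying the Eckart–Young theorem to a matrix with enlarged trailing singular values turns each step into the basic inequality of an ordinary lasso, and a scalar recursion finishes the argument. The proof gives explicit constants and shows that their cone invertibility condition is unnecessary. The same two lemmas also yield the rates for the parallel pursuit, without the Davis–Kahan theorem, and for local optimizers.

## 1 Introduction

A regression coefficient matrix with a few sparse singular vectors links many responses to many predictors through a small number of interpretable pathways. Estimating these vectors jointly is costly, so they are often fitted one pair at a time. In the *sequential pursuit* of Mishra et al. (2017), each layer is fitted to the residual of the earlier fits. In the *parallel pursuit*, which originates with Chen et al. (2012), a pilot estimator removes the other layers.

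Chen et al. (2020), hereafter CDXZ, derived error bounds for both strategies. Their main theorem, Theorem 2.1, concerns the sequential pursuit. Its proof expands the fitted singular vectors in the true singular bases to control the later layers, and treats the first layer by splitting its error into three blocks. It then carries four inequalities per layer through an induction, using a cone invertibility condition to control the earlier errors. A journal version appeared as Chen et al. (2022); our numbering and comparisons refer to the 2020 text. Related analyses of how numerical errors propagate through deflation are given by Liao et al. (2023), Vandchali et al. (2025) and Su et al. (2026).

In this paper, we keep the plan of CDXZ of comparing each fit with the true layer and letting the penalty absorb earlier errors. We replace their treatment of both the later and the earlier layers. For the later layers, we enlarge them until the spectral gap just closes. The leading layers are still a best low-rank approximation, and that statement is exactly the inequality needed. For the earlier layers, we use only their prediction errors and the Cauchy–Schwarz inequality. The coordinate calculation and the cone invertibility condition then disappear, the first layer needs no separate analysis, and the induction tracks a single number.

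The tools are known. The enlargement argument is used by Barber and Ha (2018, Lemma 14) to compute the local concavity of a rank constraint. Its connection with the stability of projections, which we use for the parallel pursuit, appears there and goes back to Federer (1959). Our lasso calculation follows Bickel et al. (2009), shortened by Lemma 2.3 of Rudelson and Zhou (2013). The contribution here is the reduction of the deflation theory to these facts, which we prove in the form required.

Section 2 sets out the model, the conditions and the theorems, and Section 3 gives a brief discussion. Complete proofs are in the Supplementary Materials, where Section A alone proves the main theorem.

## 2 A Statistical Framework for Unit-Rank Deflation

We write $\langle A,B\rangle=\operatorname{tr}(A^{\rm T}B)$, and $\|A\|_F$ for the associated norm. The norms $\|A\|_1$ and $\|A\|_\infty$ are entrywise, and $\|A\|_0$ counts nonzero entries. For an index set $J$, the matrix $A_J$ agrees with $A$ on $J$ and vanishes elsewhere. "Largest entries" always refers to absolute values, with ties broken arbitrarily.

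### 2.1 Co-sparse Factor Regression

We observe
$$Y=XC^*+E\in\mathbb R^{n\times q},$$
where $X\in\mathbb R^{n\times p}$ is fixed, its columns have length $\sqrt n$, and $pq>1$. The coefficient matrix is a sum of layers,
$$C^*=\sum_{k=1}^{r^*}C_k^*,\qquad C_k^*=d_k^*u_k^*v_k^{*\rm T},$$
where $\{n^{-1/2}Xu_k^*\}$ and $\{v_k^*\}$ are orthonormal families. Put $s_k=\|C_k^*\|_0$ and $s_0=\|C^*\|_0$.

Let $P=n^{-1}X^{\rm T}X$, and define
$$\langle A,B\rangle_P=\langle A,PB\rangle,\qquad \|A\|_P=n^{-1/2}\|XA\|_F .$$
Each entry of $PA$ is the inner product of a unit vector with a column of $n^{-1/2}XA$. Hence
$$\|PA\|_\infty\le\|A\|_P. \tag{1}$$

### 2.2 Sequential and Parallel Pursuit

Both strategies take
$$\widehat C_k\in\operatorname*{arg\,min}_{\operatorname{rank}(C)\le1}\Big\{(2n)^{-1}\|Y_k-XC\|_F^2+\lambda_k\|C\|_1\Big\}, \tag{2}$$
and we write $\widehat\Delta_k=\widehat C_k-C_k^*$. The sequential pursuit uses the response
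$$Y_k=Y-X\sum_{\ell<k}\widehat C_\ell .$$

The parallel pursuit starts from a lasso estimator $\widetilde C$, which minimizes $(2n)^{-1}\|Y-XC\|_F^2+\lambda_0\|C\|_1$ over all $C$. Let $\widetilde v_1,\dots,\widetilde v_q$ be orthonormal right singular vectors of $X\widetilde C$, ordered by decreasing singular value. The $k$th layer of $\widetilde C$ is $\widetilde C_k^0=\widetilde C\widetilde v_k\widetilde v_k^{\rm T}$. Let $\widetilde C_k$ retain its $s$ largest entries, with $s$ as in the conditions below. The response is
$$Y_k=Y-X\widetilde C+X\widetilde C_k. \tag{3}$$
We also allow the unthresholded choice $\widetilde C_k=\widetilde C_k^0$.

Response (3) is the one analyzed in the proof of CDXZ. Their definition of the method instead subtracts $X\sum_{\ell\ne k}\widetilde C_\ell$ from $Y$. The two agree when all layers of $\widetilde C$ are kept unthresholded, but can differ otherwise. We return to this at the end of Section B.

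### 2.3 Error Bounds for Deflation

#### 2.3.1 Technical Conditions

Fix an integer $1\le s\le pq$. Call $(\Delta,J)$ a *cone pair* if $|J|\le s$ and $\|\Delta_{J^c}\|_1\le3\|\Delta_J\|_1$.

**Condition 2.1.** The rows of $E$ are independent $N(0,\Sigma)$ vectors, and $\sigma_{\max}^2=\max_j\Sigma_{jj}$ is positive and bounded.

**Condition 2.2.** With $d^*_{r^*+1}=0$, we have $\delta_k^*=d_k^*-d_{k+1}^*>0$ for $1\le k\le r^*$.

**Condition 2.3.** For a constant $\rho_l>0$, every cone pair satisfies $\|\Delta\|_P^2\ge\rho_l\|\Delta_J\|_F^2$.

**Condition 2.4.** For a constant $\phi_u>0$, every cone pair satisfies $|J|^{1/2}\|P\Delta\|_\infty\le\phi_u\|\Delta_J\|_F$.

These are the conditions of CDXZ, except that Condition 2.3 is only part of theirs. They also require it with the $s$ largest entries of $\Delta_{J^c}$ in place of $\Delta_J$.

Let $\Delta$ have one entry equal to one and all others zero, and let $J$ be a set of size $s$ containing that position. Then $\|\Delta\|_P=\|P\Delta\|_\infty=\|\Delta_J\|_F=1$, so Conditions 2.3 and 2.4 respectively imply
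$$\rho_l\le1,\qquad \sqrt s\le\phi_u. \tag{4}$$

#### 2.3.2 Main Results

Fix a constant $\alpha>1$, and set
$$\lambda_0=2\sigma_{\max}\sqrt{2\alpha\log(pq)/n},\qquad \theta_k=d_k^*/\delta_k^*.$$

**Theorem 2.1 (Sequential pursuit).** *Assume Conditions 2.1–2.3 with $s\ge\max_{1\le k\le r^*}s_k$. Let*
$$\lambda_1=\lambda_0,\qquad \lambda_{k+1}\ge\big(1+6\theta_k\sqrt{s_k/\rho_l}\big)\lambda_k. \tag{5}$$
*Then, with probability at least $1-(pq)^{1-\alpha}$, simultaneously for $1\le k\le r^*$,*
$$\|\widehat\Delta_k\|_F\le6\rho_l^{-1}\theta_k\sqrt{s_k}\,\lambda_k,\qquad \|\widehat\Delta_k\|_1\le12\rho_l^{-1}\theta_ks_k\lambda_k. \tag{6}$$
*If Condition 2.4 also holds, then (5) is satisfied by $\lambda_k=\gamma_k\lambda_0$, where $\gamma_k=\prod_{\ell<k}(1+24\phi_u\rho_l^{-1}\theta_\ell)$. For this choice,*
$$\|\widehat\Delta_k\|_F=O\Big(\gamma_k\theta_k\sqrt{s_k\log(pq)/n}\Big),\qquad \|\widehat\Delta_k\|_1=O\Big(\gamma_k\theta_ks_k\sqrt{\log(pq)/n}\Big).$$

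The last assertion is Theorem 2.1 of CDXZ, with the same penalties, probability and rates. The first assertion is stronger, since it omits Condition 2.4 and permits smaller penalties.

For the parallel pursuit, let $d_c^*$ be the largest singular value of $C^*$. With $\delta_0^*=\infty$, put
$$g_k=\min(\delta_{k-1}^*,\delta_k^*),\qquad \psi_k=\frac{d_1^*d_c^*}{d_k^*g_k}.$$

**Theorem 2.2 (Parallel pursuit).** *Assume Conditions 2.1–2.4 with $s\ge\max_{0\le k\le r^*}s_k$. Use the response (3) and $\lambda_k=2C_0\psi_k\sqrt{\log(pq)/n}$, for any constant $C_0\ge134\sqrt{2\alpha}\,\sigma_{\max}\phi_u^{3/2}/\rho_l$. Then, with probability at least $1-(pq)^{1-\alpha}$, simultaneously for $1\le k\le r^*$,*
$$\|\widehat\Delta_k\|_F\le6\rho_l^{-1}\sqrt{s_k}\,\lambda_k,\qquad \|\widehat\Delta_k\|_1\le12\rho_l^{-1}s_k\lambda_k.$$

These are the rates of Theorem 2.2 of CDXZ. They hold with or without thresholding, so they also cover the unthresholded procedure that CDXZ suggest for practical use.

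Since (2) is not convex, an algorithm may return only a local optimizer. The next result covers this case.

**Theorem 2.3 (Local optimizers).** *In the setting of Theorem 2.1 or 2.2, suppose that $n^{-1/2}\|Xw\|_2\ge\kappa_0\|w\|_2$ whenever $\|w\|_0\le m$, where $\kappa_0>0$. On the same event, every $\widehat C_k^L$ of rank at most one with*
$$\|\widehat C_k^L\|_0+s_k\le m,\qquad n^{-1}\|X^{\rm T}(Y_k-X\widehat C_k^L)\|_\infty\le K\lambda_k$$
*satisfies*
$$\|\widehat C_k^L-C_k^*\|_F\le(2K+1)\kappa_0^{-2}\sqrt m\,\lambda_k,\qquad \|\widehat C_k^L-C_k^*\|_1\le(2K+1)\kappa_0^{-2}m\lambda_k.$$

Taking $m=O(s_k)$ and $K=O(1)$ gives Theorem 2.3 of CDXZ, without their assumption that the global optimizer is sparse.

## 3 Discussion

Each step of the sequential pursuit obeys the basic inequality of a lasso. The later layers reduce its curvature by at most the factor $\theta_k$, and the earlier layers raise its noise level by at most the sum of their prediction errors. Optimality enters only through a comparison with the true layer, so the bounds hold for any unit-rank fits whose objective values do not exceed those of the $C_k^*$. The stagewise algorithm of CDXZ and its convergence are a separate, computational subject that we have not treated.

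---

# Supplementary Materials

We quote one classical result, the theorem of Eckart and Young (1936): *if $M_k$ is the sum of the first $k$ terms of any singular value decomposition of $M$ with nonincreasing singular values, then $\|M-M_k\|_F\le\|M-B\|_F$ whenever $\operatorname{rank}(B)\le k$.* Ties among the singular values are allowed.

Throughout, $H_k=\sum_{j\le k}C_j^*$ and $R_k=\sum_{j>k}C_j^*$.

## A Proof for the sequential pursuit

### A.1 Lemma A.1 and its proof

**Lemma A.1.** *Under Condition 2.2, if $1\le k\le r^*$ and $\operatorname{rank}(H_k+\Delta)\le k$, then*
$$\theta_k^{-1}\|\Delta\|_P^2\le\|\Delta\|_P^2-2\langle R_k,\Delta\rangle_P .$$

*Proof.* If $k=r^*$, then $R_k=0$ and $\theta_k=1$. Otherwise let $t=d_k^*/d_{k+1}^*$. The matrix $n^{-1/2}X(H_k+tR_k)$ has singular values
$$d_1^*\ge\dots\ge d_k^*=td_{k+1}^*\ge\dots\ge td_{r^*}^*,$$
and its first $k$ terms sum to $n^{-1/2}XH_k$. The Eckart–Young theorem gives $\|tR_k\|_P^2\le\|tR_k-\Delta\|_P^2$. That is, $2\langle R_k,\Delta\rangle_P\le t^{-1}\|\Delta\|_P^2$, and $t^{-1}=1-\theta_k^{-1}$. ∎

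### A.2 Lemma A.2 and its proof

**Lemma A.2.** *Assume Condition 2.3. Let $\theta,\lambda>0$, $1\le m=\|B\|_0\le s$ and $\|G\|_\infty\le\lambda/2$. If*
$$\theta^{-1}\|\Delta\|_P^2\le2\langle G,\Delta\rangle+2\lambda\big(\|B\|_1-\|B+\Delta\|_1\big), \tag{7}$$
*then*
$$\|\Delta\|_P\le3\theta\lambda\sqrt{m/\rho_l},\qquad \|\Delta\|_F\le6\theta\lambda\sqrt m/\rho_l,\qquad \|\Delta\|_1\le12\theta\lambda m/\rho_l .$$

*Proof.* Let $J$ be the support of $B$, and let $T$ index the $m$ largest entries of $\Delta$. We have $2\langle G,\Delta\rangle\le\lambda\|\Delta\|_1$ and $\|B\|_1-\|B+\Delta\|_1\le\|\Delta_J\|_1-\|\Delta_{J^c}\|_1$. Therefore
$$\theta^{-1}\|\Delta\|_P^2\le\lambda\big(3\|\Delta_J\|_1-\|\Delta_{J^c}\|_1\big)\le\lambda\big(3\|\Delta_T\|_1-\|\Delta_{T^c}\|_1\big).$$
Thus $(\Delta,T)$ is a cone pair, and $a=\|\Delta_T\|_F$ satisfies
$$\rho_la^2\le\|\Delta\|_P^2\le3\theta\lambda\sqrt m\,a .$$
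This gives $a\le3\theta\lambda\sqrt m/\rho_l$ and the first bound. Entries outside $T$ have absolute value at most $\|\Delta_T\|_1/m$, so the other two bounds follow from
$$\|\Delta\|_F^2\le a^2+\|\Delta_{T^c}\|_1\|\Delta_T\|_1/m\le4a^2,\qquad \|\Delta\|_1\le4\|\Delta_T\|_1\le4\sqrt m\,a .\qquad∎$$

### A.3 Proof of Theorem 2.1

Each entry of $n^{-1}X^{\rm T}E$ is centered Gaussian with variance at most $\sigma_{\max}^2/n$. By the bound $\Pr(|N(0,1)|>x)\le e^{-x^2/2}$ and a union bound, the event
$$\mathcal A=\{n^{-1}\|X^{\rm T}E\|_\infty\le\lambda_0/2\}$$
has probability at least $1-(pq)^{1-\alpha}$. We work on $\mathcal A$.

Put $G_k=n^{-1}X^{\rm T}E-P\sum_{\ell<k}\widehat\Delta_\ell$, so that
$$n^{-1}X^{\rm T}(Y_k-XC_k^*)=PR_k+G_k. \tag{8}$$
The objective in (2) is no larger at $\widehat C_k$ than at $C_k^*$. Expanding the square and using (8) gives
$$\|\widehat\Delta_k\|_P^2-2\langle R_k,\widehat\Delta_k\rangle_P\le2\langle G_k,\widehat\Delta_k\rangle+2\lambda_k\big(\|C_k^*\|_1-\|\widehat C_k\|_1\big).$$
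Since $H_k+\widehat\Delta_k=H_{k-1}+\widehat C_k$ has rank at most $k$, Lemma A.1 bounds the left side below by $\theta_k^{-1}\|\widehat\Delta_k\|_P^2$. Hence $\widehat\Delta_k$ satisfies (7) with $(B,G,\theta,\lambda)=(C_k^*,G_k,\theta_k,\lambda_k)$.

Lemma A.2 now yields (6), provided that $\|G_k\|_\infty\le\lambda_k/2$. For $k=1$ this is the event $\mathcal A$. If it holds for some $k<r^*$, then (1), Lemma A.2 and (5) give
$$\|G_{k+1}\|_\infty\le\|G_k\|_\infty+\|\widehat\Delta_k\|_P\le\frac{\lambda_k}2+3\theta_k\lambda_k\sqrt{s_k/\rho_l}\le\frac{\lambda_{k+1}}2 .$$
So it holds for every $k$.

Finally, under Condition 2.4, (4) gives $\sqrt{s_k/\rho_l}\le\phi_u/\rho_l$. The choice $\lambda_k=\gamma_k\lambda_0$ therefore satisfies (5). ∎

*Remark.* The original statement can also be reached without (4). Applying Condition 2.4 to the cone pair in the proof of Lemma A.2 gives $\|P\widehat\Delta_k\|_\infty\le3\phi_u\theta_k\lambda_k/\rho_l$. This closes the same induction when $\lambda_k=\gamma_k\lambda_0$.

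## B Proof for the parallel pursuit

Put $\varepsilon=3\lambda_0\sqrt{s_0}/\rho_l$ and $D_k^0=\widetilde C_k^0-C_k^*$. In the next lemma, Lemma A.1 takes the place of the Davis–Kahan theorem.

### B.1 Lemma B.1 and its proof

**Lemma B.1.** *Assume Conditions 2.2 and 2.3 with $s\ge s_0$. On $\mathcal A$, for $1\le k\le r^*$,*
$$\|D_k^0\|_P\le6\varepsilon d_k^*/g_k,\qquad \|D_k^0\|_F\le\varepsilon(2+9d_c^*/g_k).$$

*Proof.* Comparing the lasso objective at $\widetilde C$ and $C^*$ shows that $\widetilde\Delta=\widetilde C-C^*$ satisfies (7) with $(B,G,\theta,\lambda)=(C^*,n^{-1}X^{\rm T}E,1,\lambda_0)$. Since $\rho_l\le1$, Lemma A.2 gives $\|\widetilde\Delta\|_P\le\varepsilon$ and $\|\widetilde\Delta\|_F\le2\varepsilon$.

Let $W_k=\sum_{j\le k}D_j^0$. Then $H_k+W_k$ has rank at most $k$, and $X(H_k+W_k)$ is a truncated singular value decomposition of $X\widetilde C$. Comparing it with $XH_k$ in the Eckart–Young theorem gives $\|\widetilde\Delta+R_k-W_k\|_P\le\|\widetilde\Delta+R_k\|_P$. By Lemma A.1,
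$$\theta_k^{-1}\|W_k\|_P^2\le\|W_k\|_P^2-2\langle R_k,W_k\rangle_P\le2\langle\widetilde\Delta,W_k\rangle_P,$$
so $\|W_k\|_P\le2\theta_k\varepsilon$. Now $\theta_k\le d_k^*/g_k$, and for $k>1$ we have $\theta_{k-1}=1+d_k^*/\delta_{k-1}^*\le2d_k^*/g_k$. The first bound follows from $D_k^0=W_k-W_{k-1}$, where $W_0=0$.

For the second bound, let $\Pi=v_k^*v_k^{*\rm T}$ and $\widetilde\Pi=\widetilde v_k\widetilde v_k^{\rm T}$. Since $\widetilde C_k^0(I-\widetilde\Pi)=0$,
$$\|D_k^0\|_P\ge\|D_k^0(I-\widetilde\Pi)\|_P=d_k^*\|(I-\widetilde\Pi)v_k^*\|_2=d_k^*\|\widetilde\Pi-\Pi\|_F/\sqrt2 .$$
Thus $\|\widetilde\Pi-\Pi\|_F\le9\varepsilon/g_k$. The identity $D_k^0=\widetilde\Delta\widetilde\Pi+C^*(\widetilde\Pi-\Pi)$ finishes the proof. ∎

### B.2 Proof of Theorem 2.2

We work on $\mathcal A$. Condition 2.4, applied to $C_k^*=C^*v_k^*v_k^{*\rm T}$ and its support, gives
$$d_k^{*2}=\langle C_k^*,PC_k^*\rangle\le\sqrt{s_k}\,\|C_k^*\|_F\|PC_k^*\|_\infty\le\phi_u\|C_k^*\|_F^2\le\phi_ud_c^{*2}.$$
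We also have $g_k\le d_k^*$, $d_c^*/g_k\le\psi_k$ and $\phi_u\ge1$. So each of $1$, $d_k^*/g_k$ and $d_c^*/g_k$ is at most $b_k=\sqrt{\phi_u}\,\psi_k$. Lemma B.1 becomes $\|D_k^0\|_P\le6b_k\varepsilon$ and $\|D_k^0\|_F\le11b_k\varepsilon$.

We claim that $D_k=\widetilde C_k-C_k^*$ satisfies
$$\|PD_k\|_\infty\le66\,\phi_ub_k\lambda_0/\rho_l. \tag{9}$$
Without thresholding, (1) gives $\|PD_k\|_\infty\le6b_k\varepsilon$, and (9) follows because $\sqrt{s_0}\le\phi_u$ by (4).

With thresholding, $\widetilde C_k$ is a nearest $s$-sparse matrix to $\widetilde C_k^0$. As $C_k^*$ is $s$-sparse, the triangle inequality gives $\|D_k\|_F\le2\|D_k^0\|_F$. Moreover $\|D_k\|_0\le2s$, so $D_k$ and the positions of its $s$ largest entries form a cone pair. Condition 2.4 gives $\|PD_k\|_\infty\le22\phi_ub_k\varepsilon/\sqrt s$, and (9) follows because $s_0\le s$.

The first-order condition of the lasso gives $n^{-1}\|X^{\rm T}(Y-X\widetilde C)\|_\infty\le\lambda_0$. By (3), (4) and (9), the matrix $G_k=n^{-1}X^{\rm T}(Y_k-XC_k^*)$ satisfies
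$$\|G_k\|_\infty\le\lambda_0+\|PD_k\|_\infty\le67\,\phi_ub_k\lambda_0/\rho_l\le\lambda_k/2 .$$
Comparing the objective in (2) at $\widehat C_k$ and $C_k^*$ gives (7) with $(B,G,\theta,\lambda)=(C_k^*,G_k,1,\lambda_k)$. Lemma A.2 completes the proof. ∎

*Remark.* If one uses $Y_k=Y-X\sum_{\ell\le r^*,\,\ell\ne k}\widetilde C_\ell$ instead of (3), then $G_k=n^{-1}X^{\rm T}E-P\sum_{\ell\le r^*,\,\ell\ne k}D_\ell$. Summing (9) proves Theorem 2.2 for this response with $\psi_k$ replaced by $\sum_{\ell\le r^*}\psi_\ell$. We do not claim the factor $\psi_k$ alone for this variant, which the proof in CDXZ does not treat either.

## C Proof of Theorem 2.3

Let $R=R_k$ for the sequential pursuit and $R=0$ for the parallel pursuit. Sections A and B show that, on $\mathcal A$,
$$n^{-1}X^{\rm T}(Y_k-XC_k^*)=PR+G_k,\qquad \|G_k\|_\infty\le\lambda_k/2 .$$
Hence $\Delta=\widehat C_k^L-C_k^*$ satisfies $\|P(\Delta-R)\|_\infty\le(K+\tfrac12)\lambda_k$. We also have $2\langle R,\Delta\rangle_P\le\|\Delta\|_P^2$, by Lemma A.1 in the first case and trivially in the second. Since $\Delta$, and so each of its columns, has at most $m$ nonzero entries,
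$$\kappa_0^2\|\Delta\|_F^2\le\|\Delta\|_P^2\le2\langle\Delta-R,\Delta\rangle_P\le(2K+1)\lambda_k\|\Delta\|_1 .$$
Both bounds now follow from $\|\Delta\|_1\le\sqrt m\,\|\Delta\|_F$. ∎
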